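# Forecasting with heterogeneous autoregressions: The largest gain that panel data can guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a panel forecast can be guaranteed to improve on unit-by-unit least squares when the distribution of the coefficients is unknown. The model is a panel of independent, stationary Gaussian AR($p$) processes with no other regressors. The horizon is one period, $p$ is fixed, and $T\to\infty$. For any number of units, the largest guaranteed reduction in mean squared forecast error is asymptotically $\lambda_p\sigma^2/T^2$, where in the model with intercepts
$$\lambda_p=\tfrac32p^2+(\sqrt{10}+\sqrt2-3)\,p+(\sqrt5-\tfrac32)\,(p\bmod 2).$$
The bound comes from an explicit least favourable distribution. A closed-form forecast that does not pool attains it for every series, uniformly on compact parameter sets. Once least squares is adjusted for the information in the presample observations, the guaranteed gain is zero, and at this order there is no Stein effect in the slopes for any fixed number of units. In their large-$N$ versions, the optimal combination of individual and pooled forecasts guarantees no gain, and in the AR(1) model the empirical Bayes forecast can lose an arbitrarily large multiple of $T^{-2}$.

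## 1 Introduction

A forecaster with many related series can estimate a model for each one or share information across them. Pesaran, Pick and Timmermann (2024, henceforth PPT) analyse this choice for heterogeneous panels with weakly exogenous regressors. They recommend forecast combinations and empirical Bayes (EB) forecasts, largely because these methods offer protection against poor outcomes. In their simulations the EB forecast always improves on the average accuracy of the individual forecasts.

This paper determines how strong such protection can be in a leading example of their framework, the stationary panel autoregression. For a fixed degree of heterogeneity, the gain in mean squared forecast error (MSFE) implied by PPT's optimal weight is of order $T^{-2}$. We find the largest gain of this order that any method can deliver for all distributions of the coefficients. Throughout, the errors are Gaussian, the horizon is one period, the lag order $p$ is known and fixed, and there are no other regressors.

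We begin with a lower bound on the MSFE of all panel forecasts under a given smooth distribution of the coefficients. The attainable gain has two parts. One is a weighted Fisher information of that distribution. The other is the value of the $p$ presample observations, whose distribution least squares ignores.

We next minimise the attainable gain over distributions. This is an eigenvalue problem on the stationarity region, with a degenerate operator and a singular potential. We solve it exactly for every $p$, with and without intercepts. The solution gives the constant $\lambda_p$, a least favourable distribution, and a forecast that gains $\lambda_p\sigma_i^2/T^2+o(T^{-2})$ for every series. This is Proposition 3, the main result.

We then show that the guarantee exists only because least squares neglects the presample information. Against a forecast that uses this information, nothing can be guaranteed. Moreover, for any fixed number of units, a method that treats the levels of the series as fixed effects and never loses at order $T^{-2}$ cannot gain at that order either, in an integrated sense.

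Finally, we evaluate the large-$N$ versions of PPT's forecasts. With $K$ regressors, unit error variances and pooling cost $\Delta$, the optimal combination of individual and pooled forecasts gains $K^2/\Delta$ in units of $T^{-2}$. In the AR(1) model without intercept, the best guarantee given $\Delta$ is $1/\Delta+2\Delta$, and the limiting gain of the EB forecast is unbounded below.

**Related literature.** Liu, Moon and Schorfheide (2020), Kwon (2023) and Song, Lee and Ng (2026) construct panel forecasts that approach an oracle as $N\to\infty$. Our question is how small the advantage of an unrestricted oracle can be. Giacomini, Lee and Sarpietro (2023) derive minimax regret weights for shrinking individual means. Chen (2026) studies the difficulties of conventional EB methods when precision and parameters are related, which is one of the mechanisms behind our EB example.

The link between second-order minimaxity and principal eigenvalues is due to Levit (1980) and Bickel (1981). Second-order admissibility goes back to Ghosh and Sinha (1981), and our argument for it follows Blyth (1951) and Brown (1971).

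The closest work on autoregressions is by Tanaka and Komaki (2008), Tanaka (2018) and Oda and Komaki (2021), who improve on the Jeffreys prior for estimating a spectral density. For complex-valued AR($p$) processes with known mean and innovation variance, Oda and Komaki use an explicit eigenfunction of the Laplace–Beltrami operator to obtain a constant improvement of $2p(p+1)/T^2$. We borrow the idea of seeking a constant improvement. Our problem has real coefficients, unknown intercepts, forecasts of the observed realisation, and least squares as the benchmark. The last feature adds the singular potential, and the identity that makes the problem solvable, equation (7), appears to be new. The affine vector fields in that identity are related to the least squares bias of Shaman and Stine (1988) and to the polynomial diffusions of Bakry, Orevkov and Zani (2021).

**Outline.** Section 2 describes the model. Section 3 derives the bounds and the forecast that attains them. Section 4 examines combination and EB forecasts, and Section 5 concludes. All proofs are in the appendix.

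## 2 Setup and assumptions

### 2.1 Panel autoregressive model

For $i=1,\dots,N$, let
$$y_{it}=\alpha_i+\beta_i'x_{it}+\varepsilon_{it}=\theta_i'w_{it}+\varepsilon_{it},\qquad x_{it}=(y_{i,t-1},\dots,y_{i,t-p})'.\tag{1}$$
Set $d=1$ if the model has an intercept, so that $w_{it}=(1,x_{it}')'$. Set $d=0$ if $\alpha_i=0$ is imposed, so that $w_{it}=x_{it}$. Let $K=p+d$. The forecaster observes $y_{it}$ for $1-p\le t\le T$, and $x_{i1}$ is the presample vector.

The individual forecast is $\hat y_{i,T+1}=\hat\theta_i'w_{i,T+1}$, where $\hat\theta_i$ is the least squares estimator from $t=1,\dots,T$. A *panel forecast* $f=(f_1,\dots,f_N)$ is any measurable function of all the observations.

**Notation.** We drop $i$ when discussing a single unit. Write
$$a(z)=\sum_{j=0}^pa_jz^j=1-\sum_{j=1}^p\beta_jz^j.$$
The stationarity region $\mathcal B$ is the bounded open set of $\beta$ for which $a$ has no zero in $|z|\le1$. The mean of the process is $\mu=\alpha/a(1)$.

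Let $\Gamma=(\gamma_{r-s})_{r,s=1}^p$ be the covariance matrix of $x_t$ when the innovation variance is one, and put
$$P=\Gamma^{-1},\qquad D=\det P.$$
The entries of $P$ are quadratic polynomials in $\beta$; see (A.3). The $p$-vector of ones is $\tau$. Unless marked otherwise, $\nabla$ and $\operatorname{div}$ refer to $\beta$, with $\mu$, $\sigma$ and the data held fixed.

### 2.2 Assumptions

**Assumption 1.** For each $i$, the $\varepsilon_{it}$ are independent $N(0,\sigma_i^2)$ with $\sigma_i>0$, $\beta_i\in\mathcal B$, and $y_{it}$ is the stationary solution of (1).

**Assumption 2.** Given their parameters, the units are independent.

**Assumption 3.** $\sigma_i=1$, and the pairs $(\mu_i,\beta_i)$ are independent draws from a distribution $\pi$ with compact support in $\mathbb R^d\times\mathcal B$. The distribution does not depend on $N$ or $T$.

Assumptions 2 and 3 are used for the lower bounds and in Section 4. The forecast that attains the main bound needs only Assumption 1. We do not use PPT's almost sure bounds on regressors and sample moment matrices, which Gaussian processes do not satisfy.

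The *gain* of $f$ for unit $i$ is
$$\mathcal G_{iT}(f)=\frac{T^2}{\sigma_i^2}\Big[\mathrm E(y_{i,T+1}-\hat y_{i,T+1})^2-\mathrm E(y_{i,T+1}-f_i)^2\Big],\tag{2}$$
and the average gain is $\bar{\mathcal G}_{NT}(f)=N^{-1}\sum_i\mathcal G_{iT}(f)$. Here $\mathrm E$ holds the parameters fixed and averages over all the data, including $w_{i,T+1}$. We write $\mathrm E_\pi$ for a further average over the parameters.

## 3 Theoretical results on attainable gains

### 3.1 Forecasts based on corrected individual estimates

Let $\hat\mu=d\,T^{-1}\sum_{t=1}^Ty_t$, and let $\hat\sigma^2$ be the residual sum of squares divided by $T-K$. A *correction* is a pair $g=(g_\alpha,g_\beta)\in\mathbb R\times\mathbb R^p$ of polynomials in $(\mu,\beta,\sigma^{-2},x_1)$, with $g_\alpha=0$ if $d=0$. It defines the forecast
$$\hat y(g)=\hat y_{T+1}+T^{-1}\big[\hat g_\alpha+(x_{T+1}-\hat\mu\tau)'\hat g_\beta\big],\tag{3}$$
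where $\hat g$ is $g$ evaluated at $(\hat\mu,\hat\beta,\hat\sigma^{-2},x_1)$. Put
$$\operatorname{Div}g=\operatorname{div}g_\beta+d\,\frac{\partial_\mu g_\alpha-\tau'g_\beta}{a(1)},\qquad |g|^2=\frac{g_\alpha^2}{\sigma^2}+g_\beta'\Gamma g_\beta .$$

Three vector fields recur below: $\ell_D=P\nabla\log D$ and $\ell_\pm=P\nabla\log a(\pm1)$. By Lemma 3 they are affine in $\beta$, with components
$$\ell_{D,s}=-2s\beta_s,\qquad \ell_{\pm,s}=-\sum_{k=0}^{s-1}(\pm1)^{s-k}\big[a_k-(\pm1)^pa_{p-k}\big].\tag{4}$$

The centred presample vector $\tilde x=x_1-\mu\tau$ is $N(0,\sigma^2\Gamma)$. Let $s_\mu$ and $s_\beta$ be the scores of its density. Multiplying them by the inverse information of one regression observation gives the correction $b$ with
$$b_\alpha=d\,\frac{\sigma^2s_\mu}{a(1)}=-d\,\ell_+'\tilde x,\qquad b_\beta=Ps_\beta=\tfrac12\ell_D-\frac{P\,\nabla(\tilde x'P\tilde x)}{2\sigma^2}.\tag{5}$$
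We call $\hat y(b)$ the *presample-adjusted forecast*. It amounts to a linearised scoring step from least squares towards exact maximum likelihood. Let $V(\beta)=\mathrm E|b|^2$.

**Proposition 1.** *Under Assumption 1, the following limits hold as $T\to\infty$, uniformly on compact sets of $(\mu,\beta,\sigma)$.*

*(a) For every correction $g$, $\ \mathcal G_T(\hat y(g))\to-2\,\mathrm E\operatorname{Div}g-\mathrm E|g|^2$.*

*(b) If the correction $v$ does not depend on $x_1$, then*
$$\mathcal G_T(\hat y(b+v))\to V-2\operatorname{Div}v-|v|^2.\tag{6}$$

Part (a) has the form of Stein's formula for a normal mean, with no term for the small-sample bias of least squares. That bias is offset, at this order, by the correlation between the estimation error and the lagged values used in the forecast.

By part (b), $V$ is the gain from the presample adjustment alone. Write $X_j=\ell_j'\Gamma\ell_j\ge0$ for $j\in\{D,+,-\}$. Lemma 3 shows that
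$$V=\tfrac14(X_D+X_++X_-)+d\,X_++\tfrac12p(p-2).\tag{7}$$

### 3.2 A bound for all panel forecasts

Call $\pi$ *smooth* if $(\mu,\beta)$ has density $a(1)^d\varphi^2$, where $\varphi$ is continuously differentiable with compact support in $\mathbb R^d\times\mathcal B$. Then $\varphi^2$ is the density of $\theta$. Define
$$I(\pi)=4\int\Big[\nabla\varphi'P\,\nabla\varphi+d\,\frac{(\partial_\mu\varphi)^2}{a(1)^2}\Big]a(1)^d\,\mathrm d\mu\,\mathrm d\beta,\qquad J(\pi)=I(\pi)+\mathrm E_\pi V,$$
omitting the integral over $\mu$ when $d=0$.

**Proposition 2.** *Suppose Assumptions 1–3 hold and $\pi$ is smooth. Take the supremum of $\mathrm E_\pi\bar{\mathcal G}_{NT}(f)$ over all panel forecasts, including those that use knowledge of $\pi$. This supremum does not depend on $N$, and it converges to $J(\pi)$ as $T\to\infty$.*

The term $I(\pi)$ is the value of knowing the distribution of the coefficients. It is large when that distribution is concentrated. Spreading the coefficients towards the boundary of $\mathcal B$ can lower $I(\pi)$, but it makes the presample observations more informative. The least favourable distribution balances these two effects.

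### 3.3 The largest guaranteed gain

Let $e_p=p\bmod2$ and $c_-=(\sqrt2-1)/2$. Let $c_+=c_-$ if $d=0$ and $c_+=(\sqrt{10}-3)/2$ if $d=1$. Define
$$\lambda_p=\begin{cases}\tfrac32p^2+2(\sqrt2-1)\,p+\tfrac12e_p,&d=0,\\[3pt] \tfrac32p^2+(\sqrt{10}+\sqrt2-3)\,p+(\sqrt5-\tfrac32)\,e_p,&d=1,\end{cases}\tag{8}$$
and consider the forecast
$$y^*=\hat y(b+v^*),\qquad v^*_\alpha=0,\qquad v^*_\beta=\tfrac12\ell_D+c_+\ell_++c_-\ell_-.\tag{9}$$

**Proposition 3.** *Fix $p\ge1$ and $d\in\{0,1\}$.*

*(a) For every $\delta>0$ there is a smooth $\pi$ such that, under Assumptions 1–3,*
$$\lim_{T\to\infty}\ \sup_{N\ge1}\ \sup_f\ \mathrm E_\pi\bar{\mathcal G}_{NT}(f)\le\lambda_p+\delta .$$

*(b) Under Assumption 1, $\mathcal G_{iT}(y^*)\to\lambda_p$ for every unit, uniformly on compact sets of $(\mu_i,\beta_i,\sigma_i)$.*

Thus no method can guarantee more than $\lambda_p$ on average, and $y^*$ delivers $\lambda_p$ to each series separately. Since $y^*$ uses only the unit's own data, part (b) holds under any cross-sectional dependence. Table 1 gives some values.

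**Table 1: Values of $\lambda_p$**

| | $p=1$ | $p=2$ | $p=4$ | $p=12$ |
|---|---|---|---|---|
| No intercept | 2.83 | 7.66 | 27.31 | 225.94 |
| Intercept | 3.81 | 9.15 | 30.31 | 234.92 |

The distributions in part (a) have diffuse means when $d=1$. Their slopes follow truncated versions of the least favourable density
$$\pi^*(\beta)\propto D^{1/2}\,a(1)^{c_++d}\,a(-1)^{c_-},\qquad\beta\in\mathcal B.\tag{10}$$
For the AR(1) model with intercept, this is the Beta-type density $(1-\beta)^{\sqrt{10}/2}(1+\beta)^{\sqrt2/2}$.

The term $\tfrac12\ell_D$ in (9) multiplies the coefficient on lag $s$ by $1-s/T$, so longer lags are shrunk more. For the AR(1) model without intercept, $\lambda_1=2\sqrt2$ and
$$y^*=\hat\beta\,y_T\Big[1-\frac{1+\sqrt2-(1-\hat\beta^2)\,y_0^2/\hat\sigma^2}{T}\Big].$$

### 3.4 The absence of a Stein effect

With fixed regressors, the method of James and Stein (1961) improves on least squares at every parameter value once there are three coefficients, and the improvement is of order $T^{-2}$. One might expect a similar uniform gain from pooling many autoregressions. To examine this, we measure gains against the presample-adjusted forecast:
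$$H_{NT}(f)=\bar{\mathcal G}_{NT}(f)-\bar{\mathcal G}_{NT}(\hat y(b)).$$

Call $f$ *level equivariant* if adding a constant to all observations of one unit adds that constant to its forecast and leaves the other forecasts unchanged. When $d=1$, individual forecasts, fixed effects forecasts and $\hat y(b)$ have this property.

**Proposition 4.** *Suppose Assumptions 1 and 2 hold and $\sigma_i=1$ for all $i$.*

*(a) For every $\delta>0$ there is a smooth $\pi$ such that, under Assumption 3, $\lim_T\sup_N\sup_f\mathrm E_\pi H_{NT}(f)\le\delta$.*

*(b) Fix any $N$. Let $f_T$ be a sequence of panel forecasts, level equivariant if $d=1$, so that $H_{NT}(f_T)$ is a function of $(\beta_1,\dots,\beta_N)$. Suppose that $\liminf_T\inf_CH_{NT}(f_T)\ge0$ for every compact $C\subset\mathcal B^N$. Then, for every such $C$,*
$$\int_C|H_{NT}(f_T)|\,\mathrm d\beta_1\cdots\mathrm d\beta_N\to0 .$$

Two features of autoregressions produce this result. The region $\mathcal B$ has finite volume, and estimates become precise in the directions that lead to its boundary. A nearly flat distribution can therefore be tapered at the boundary while keeping $I(\pi)$ close to zero.

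Pooling can still be valuable for a particular panel, as Proposition 2 shows. Part (b) says that, for fixed $N$, a gain from pooling the slopes must come with a loss at other parameter values. It does not cover methods that pool the means.

## 4 Forecast combinations and empirical Bayes forecasts

In this section we let $N\to\infty$ first, as PPT do, and replace cross-sectional averages by their population values.

### 4.1 Combinations of individual and pooled forecasts

The pooled forecast becomes $\tilde y_{T+1}=\bar\theta'w_{T+1}$, where $\bar\theta$ minimises $\mathrm E_\pi\mathrm E[(w_t'(\theta-\bar\theta))^2]$. The minimum value is PPT's cost of pooling, $\Delta=\Delta(\pi)$.

**Proposition 5.** *Suppose Assumptions 1–3 hold and $\Delta>0$.*

*(a) As $T\to\infty$, $\ \max_\omega\mathrm E_\pi\mathcal G_T(\omega\hat y_{T+1}+(1-\omega)\tilde y_{T+1})\to K^2/\Delta$. The infimum of this limit over $\pi$ is zero.*

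*(b) The expected gain of $\hat y(b)+\frac{K}{T\Delta}(\tilde y_{T+1}-\hat y_{T+1})$ converges to $K^2/\Delta+\mathrm E_\pi V$.*

*(c) Let $p=1$ and $d=0$. The limit in (b) is at least $1/\Delta+2\Delta$. Conversely, for every $\Delta_0>0$ there are smooth $\pi_n$ with $\Delta(\pi_n)\to\Delta_0$ and $J(\pi_n)\to1/\Delta_0+2\Delta_0$.*

Part (c) concerns the model in PPT's Appendix D. Given the cost of pooling, their combination guarantees $1/\Delta$. The presample adjustment raises this guarantee by $2\Delta$, and by Proposition 2 no panel forecast can raise it further. The minimum of $1/\Delta+2\Delta$ over $\Delta$ is $2\sqrt2=\lambda_1$.

### 4.2 Empirical Bayes forecasts

For $p=1$ and $d=0$, the estimator of Hsiao, Pesaran and Tahmiscioglu (1999) used by PPT becomes
$$\hat\beta_{EB}=\hat\beta-\frac{\hat\sigma^2(\hat\beta-m_T)}{\Omega_T\sum_{t=1}^Ty_{t-1}^2+\hat\sigma^2},$$
where $m_T$ and $\Omega_T$ are the population mean and variance of $\hat\beta_i$.

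**Proposition 6.** *Let $p=1$ and $d=0$, and suppose Assumptions 1–3 hold. Let $\beta$ have mean $m$ and variance $\Omega>0$ under $\pi$. Then*
$$\mathrm E_\pi\mathcal G_T(\hat\beta_{EB}\,y_T)\to\frac{2\,\mathrm E_\pi(1-\beta^2)}{\Omega}-\frac{\mathrm E_\pi[(1-\beta^2)(\beta-m)^2]}{\Omega^2}-4.\tag{11}$$
*This limit is unbounded below over distributions on the two points $0.5$ and $0.95$.*

For example, if 90% of the units have $\beta_i=0.95$ and the rest have $\beta_i=0.5$, the limit is about $-23.7$. The EB forecast shrinks most heavily the units that are least precisely estimated, and here these are also the units farthest from the mean. The average improvement seen in PPT's simulations is therefore not a general property of the method.

## 5 Conclusion

For stationary Gaussian panel autoregressions, the largest gain over individual least squares forecasts that can be guaranteed at order $T^{-2}$ is the constant $\lambda_p$ in (8). It grows like $3p^2/2$ and can be obtained without pooling. After the presample information has been used, any further gain depends on the distribution of the coefficients.

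The results are asymptotic in $T$ for fixed $p$, and we have not assessed their accuracy in small samples. The bound on the guaranteed gain remains valid for any larger class of models that contains ours and keeps the same benchmark. Attainment is proved only under Assumption 1 and on compact parameter sets. It does not cover roots that approach the unit circle as $T$ grows, non-Gaussian errors, or additional regressors.

---

# Mathematical appendix

## A Lemmas

Fix a compact set of $(\mu,\beta,\sigma)$. All bounds and limits in Lemmas 1 and 2 are uniform on it. Write $Z_T=O_*(T^{-c})$ if, for every $k$, the $L^k$ norm of $Z_T$ is at most $C_kT^{-c}$ for $T\ge T_k$.

Let $\tilde w_t=(1,(x_t-\mu\tau)')'$, dropping the first entry if $d=0$. Put
$$A_t=\tilde w_t\tilde w_t',\qquad Q=\mathrm EA_t=\operatorname{diag}(1,\sigma^2\Gamma),\qquad Q_T=T^{-1}\sum_{t=1}^TA_t,$$
$$\xi=T^{-1}\sum_{t=1}^T\tilde w_t\varepsilon_t,\qquad\nu=T^{-1}\sum_{t=1}^T(\varepsilon_t^2-\sigma^2).$$
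The entries of $\xi$, $\nu$ and $Q_T-Q$ are centred Gaussian polynomials of degree at most two, with variance $O(T^{-1})$. All $L^k$ norms of such polynomials are equivalent, so these terms are $O_*(T^{-1/2})$.

The first lemma is a uniform version of a moment bound of the kind used by Fuller and Hasza (1981).

**Lemma 1.** *Under Assumption 1, $Q_T^{-1}=O_*(1)$ and $\hat\sigma^{-2}=O_*(1)$.*

*Proof.* Let $q_t=(1,y_t-\mu,\dots,y_{t-p}-\mu)'$ and $M_T=T^{-1}\sum_tq_tq_t'$. Both $\lambda_{\min}(Q_T)$ and $\hat\sigma^2$ are at least $\lambda_{\min}(M_T)$.

Keep only the dates that are multiples of $p+1$. Form $n=\lfloor T/(L(p+1))\rfloor$ consecutive groups of $L$ such dates, and let $M^{(j)}$ be the sum of $q_tq_t'$ over group $j$. Then $\lambda_{\min}(M_T)\ge T^{-1}\sum_j\lambda_{\min}(M^{(j)})$. Convexity and stationarity give
$$\mathrm E\,\lambda_{\min}(M_T)^{-k}\le(T/n)^k\,\mathrm E\,\lambda_{\min}(M^{(1)})^{-k}.$$

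The $L(p+1)$ centred observations in one group form a Gaussian vector whose covariance eigenvalues are bounded above and away from zero. Its density is thus at most a constant times that of independent $N(0,C)$ variables. Under the latter law,
$$\operatorname{tr}(M^{(1)})^{-1}=L^{-1}+\bar q'S^{-1}\bar q+\operatorname{tr}S^{-1},$$
where $\bar q$ is a Gaussian sample mean and $S$ is an independent Wishart matrix with $L-1$ degrees of freedom. This has a finite $k$th moment when $L$ is large enough. ∎

**Lemma 2.** *Suppose Assumption 1 holds. Let $U_t$ and $Z_t$ be fixed mean-zero polynomials in $(y_t,\dots,y_{t-p})$. Let $R_0$ be a polynomial in $x_1$ and $R_1$ a polynomial in $x_{T+1}$. Then $\operatorname{Cov}(R_0,R_1)\to0$ and, with sums over $1,\dots,T$ unless indicated,*
$$\mathrm E\Big[R_0R_1\sum_tU_t\Big]=\mathrm ER_0\sum_t\operatorname{Cov}(R_1,U_t)+\mathrm ER_1\sum_t\operatorname{Cov}(R_0,U_t)+o(1),\tag{A.1}$$
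$$T^{-1}\mathrm E\Big[R_0R_1\sum_sU_s\sum_tZ_t\Big]\to\mathrm ER_0\,\mathrm ER_1\sum_{j\in\mathbb Z}\operatorname{Cov}(U_j,Z_0).\tag{A.2}$$

*Proof.* The autocovariances are bounded by $C\rho^{|j|}$ for some $\rho<1$. A joint cumulant of Gaussian polynomials is a finite sum over connected pairings. It is therefore bounded by $C\rho^{h}$, where $h$ is the distance between the earliest and latest dates involved.

Expand each moment as a sum over partitions of products of cumulants. Partitions in which $U$ or $Z$ is a singleton contribute zero. Partitions with $R_0$ and $R_1$ in the same block contribute $O(T^2\rho^T)$ after summation. This proves the first claim and (A.1).

In (A.2), consider the remaining partitions in which each of $U_s$ and $Z_t$ shares a block with $R_0$ or $R_1$. Their sum over $s$ and $t$ is $O(1)$. The only other partition is $\{R_0\},\{R_1\},\{U_s,Z_t\}$, which gives the limit. ∎

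The next lemma uses the classical inverse of an autoregressive covariance matrix (Gohberg and Semencul, 1972; Galbraith and Galbraith, 1974). For $\beta\in\mathcal B$,
$$P_{rs}=\sum_{j=1}^{\min(r,s)}\big(a_{r-j}a_{s-j}-a_{p-r+j}a_{p-s+j}\big).\tag{A.3}$$
Equivalently, with $a^*(z)=z^pa(1/z)$,
$$\sum_{r,s=1}^pP_{rs}z^{r-1}u^{s-1}=\frac{a(z)a(u)-a^*(z)a^*(u)}{1-zu}.\tag{A.4}$$

**Lemma 3.** *On $\mathcal B$:*

*(a) The formulas in (4) hold, $\operatorname{div}\ell_D=-p(p+1)$, and $\operatorname{div}\ell_\pm=-(p+e_p)/2$.*

*(b) $\ell_D'\Gamma\ell_\pm=X_\pm-p$ and $\ell_+'\Gamma\ell_-=-e_p$.*

*(c) The identity (7) holds.*

*Proof.* (a) Hold the Toeplitz matrix $\Gamma$ fixed and regard $P$ as a function of $a_0,\dots,a_p$. In $\operatorname{tr}(\Gamma P)$, the term $\gamma_{r-s}a_ra_s$ arises $p-\max(r,s)$ times from the first product in (A.3) and $\min(r,s)$ times from the second. Hence
$$\operatorname{tr}(\Gamma P)=\sum_{r,s=0}^p(p-r-s)\gamma_{r-s}a_ra_s.\tag{A.5}$$
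Let $\partial_r=\partial/\partial\beta_r=-\partial/\partial a_r$. The Yule–Walker equations state that $\sum_{s=0}^p\gamma_{r-s}a_s=0$ for $r\ge1$. Therefore
$$\partial_r\log D=\operatorname{tr}(\Gamma\partial_rP)=2\sum_s\gamma_{r-s}\,s\,a_s.$$
Multiplying by $P$ gives $\ell_{D,s}=-2s\beta_s$, whose divergence is $-p(p+1)$.

Identify a vector $v\in\mathbb R^p$ with the polynomial $v(z)=\sum_sv_sz^s$. For $\eta=\pm1$ we have $a^*(\eta)=\eta^pa(\eta)$ and $\partial_s\log a(\eta)=-\eta^s/a(\eta)$. Setting $u=\eta$ in (A.4) gives
$$\ell_\eta(z)=-\eta z\,\frac{a(z)-\eta^pa^*(z)}{1-\eta z}.\tag{A.6}$$
Its coefficients are those in (4). The component $\ell_{\eta,s}$ involves $a_s$ only when $p-s\le s-1$, and then with coefficient one. There are $(p+e_p)/2$ such values of $s$, which gives the divergence.

(b) For any $v$, $\ v'\Gamma\ell_\eta=v'\nabla\log a(\eta)=-v(\eta)/a(\eta)$. Write $\dot a=\mathrm da/\mathrm dz$. Since $\ell_D(z)=2z\dot a(z)$, we obtain $\ell_D'\Gamma\ell_\eta=-2\eta\dot a(\eta)/a(\eta)$. Letting $z\to\eta$ in (A.6) gives $X_\eta=p-2\eta\dot a(\eta)/a(\eta)$, which proves the first claim. The second follows from $\ell_+(-1)=e_p\,a(-1)$.

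(c) Let $k_s=\sum_{r=1}^p\partial_rP_{rs}$. We first show that
$$k=\tfrac12(\ell_D+\ell_++\ell_-).\tag{A.7}$$
Differentiate (A.3) with respect to $a_r$ and sum over $r$. The factor $a_{r-j}$ is never $a_r$. The other three factors contribute as follows, where $0\le n<s$ and congruences are modulo 2.

- The factor $a_{s-j}$ is $a_r$ when $j=s-r$. This contributes $\sum_{n\equiv s}a_n$.
- The factor $a_{p-r+j}$ is $a_r$ when $j=2r-p$. This contributes $-\sum_{n\equiv s-p}a_{p-n}$.
- The factor $a_{p-s+j}$ is $a_r$ when $j=r+s-p$. This occurs for $s$ values of $r$ and contributes $-sa_s$.

Thus $k_s=sa_s-\sum_{n\equiv s}a_n+\sum_{n\equiv s-p}a_{p-n}$, which is (A.7) by (4).

Up to terms free of $(\mu,\beta)$, the presample log density is $\frac12\log D-\tilde x'P\tilde x/(2\sigma^2)$. By the information equality and (A.5),
$$\mathrm E[s_{\beta,r}s_{\beta,s}]=-\tfrac12\partial_r\partial_s\log D+(p-r-s)\gamma_{r-s}.$$
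Multiply by $P_{rs}$ and sum over $r,s=1,\dots,p$. Since $P\Gamma$ is the identity matrix, the second term gives $p^2-2\sum_rr=-p$. For the first term, (A.7) and parts (a) and (b) give
$$\sum_{r,s}P_{rs}\partial_r\partial_s\log D=\operatorname{div}\ell_D-k'\Gamma\ell_D=-p(p+1)-\tfrac12(X_D+X_++X_--2p).$$
Consequently
$$\mathrm E\,b_\beta'\Gamma b_\beta=\mathrm E\,s_\beta'Ps_\beta=\tfrac14(X_D+X_++X_-)+\tfrac12p(p-2).$$
Adding $\mathrm Eb_\alpha^2/\sigma^2=dX_+$ gives (7). ∎

We need two further properties of $D$. First, $0<D\le1$, because $\det\Gamma$ is a product of prediction variances that are each at least one. Second, $D\to0$ at the boundary of $\mathcal B$. Indeed, $\lambda_{\min}(\Gamma)\ge\min_{|z|=1}|a(z)|^{-2}\ge4^{-p}$, while $\gamma_0$, the average of $|a|^{-2}$ over the unit circle, tends to infinity by Fatou's lemma.

Fix a smooth nondecreasing function $h$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Then $\chi_n=h(n+\log D)$ has compact support in $\mathcal B$. It increases with $n$ and eventually equals one on any given compact set.

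**Lemma 4.** *Let $F=D^ca(1)^{c'}a(-1)^{c''}$ with $c>0$ and $c',c''\ge0$. Put $W=a(1)^dF$ and $v=(0,\,c\ell_D+c'\ell_++c''\ell_-)$. There are smooth distributions $\pi_n$, under which $\beta$ has density proportional to $\chi_n^2W$, such that*
$$I(\pi_n)-\mathrm E_{\pi_n}\big[-2\operatorname{Div}v-|v|^2\big]\to0 .$$

*Proof.* The function $W$ is bounded on the bounded set $\mathcal B$. The integral of $\operatorname{div}(\chi_nW\ell_D)$ is zero. By Lemma 3 this reads
$$\int W\Big\{\dot h(n+\log D)X_D+\chi_n\big[cX_D+(c'+d)(X_+-p)+c''(X_--p)-p(p+1)\big]\Big\}=0.$$
Drop the nonnegative terms in $\dot h$ and $X_\pm$, and use monotone convergence. This gives
$$c\int X_DW\le p(p+1+d+c'+c'')\int W<\infty.\tag{A.8}$$

If $d=0$, take $\varphi\propto\chi_nF^{1/2}$. If $d=1$, multiply this by $\zeta(\mu/M_n)$, where $\zeta$ is a fixed nonzero smooth function with compact support. For given $n$, the $\partial_\mu$ term of $I(\pi_n)$ is $O(M_n^{-2})$. Choose $M_n$ so that it is at most $1/n$.

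Since $v_\beta=P\nabla\log F$, the remaining term of $I(\pi_n)$ is
$$\frac{\int W\big[4\nabla\chi_n'P\nabla\chi_n+2v_\beta'\nabla(\chi_n^2)+\chi_n^2|v|^2\big]}{\int\chi_n^2W}.$$
Integration by parts gives $\int Wv_\beta'\nabla(\chi_n^2)=-\int\chi_n^2W(\operatorname{Div}v+|v|^2)$. The last two terms therefore yield $\mathrm E_{\pi_n}[-2\operatorname{Div}v-|v|^2]$. For the first term,
$$\nabla\chi_n'P\nabla\chi_n\le CX_D\,1\{\log D\le1-n\}.$$
Its integral against $W$ tends to zero by (A.8), while the denominator tends to $\int W>0$. ∎

## B Proofs of the propositions

### B.1 Proof of Proposition 1

(a) Let $u=Q_T^{-1}\xi$. Its slope block is $\hat\beta-\beta$, and $\hat y_{T+1}-\theta'w_{T+1}=\tilde w_{T+1}'u$. By (3),
$$T(\hat y(g)-\hat y_{T+1})=\tilde w_{T+1}'\check g,\qquad\check g=\big(\hat g_\alpha-(\hat\mu-\mu)\tau'\hat g_\beta,\ \hat g_\beta'\big)',$$
again dropping the first entry if $d=0$. Since $\varepsilon_{T+1}$ is independent of the data,
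$$\sigma^2\mathcal G_T(\hat y(g))=-2T\,\mathrm E[\check g'A_{T+1}u]-\mathrm E[\check g'A_{T+1}\check g].\tag{B.1}$$

By Lemma 1,
$$u=Q^{-1}\xi-Q^{-1}(Q_T-Q)Q^{-1}\xi+O_*(T^{-3/2}),\qquad\hat\sigma^{-2}-\sigma^{-2}=-\nu/\sigma^4+O_*(T^{-1}).$$
If $d=1$, averaging (1) over $t$ shows that $a(1)(\hat\mu-\mu)$ equals the first entry of $Q^{-1}\xi$ up to $O_*(T^{-1})$. Expanding the polynomial $g$ therefore gives
$$\check g=g+BQ^{-1}\xi+r\nu+O_*(T^{-1}),$$
where the matrix $B$ and the vector $r$ are polynomials in $x_1$, and $\operatorname{tr}B=\operatorname{Div}g$. By Lemma 2, the last expectation in (B.1) tends to $\mathrm E\,g'Qg=\sigma^2\mathrm E|g|^2$.

Define
$$\kappa=\sum_{j\in\mathbb Z}\mathrm E\big[(A_j-Q)Q^{-1}\tilde w_0\varepsilon_0\big].$$
The terms with $j\le0$ vanish, because $\varepsilon_0$ is then independent of $(A_j,\tilde w_0)$. Up to $o(1)$, the quantity $T\,\mathrm E[\check g'A_{T+1}u]$ is the sum of four terms.

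1. $T\,\mathrm E[g'A_{T+1}Q^{-1}\xi]\to(\mathrm Eg)'\kappa$. This follows from (A.1), since $g$ is uncorrelated with $\tilde w_t\varepsilon_t$ for $t\ge1$.
2. $-T\,\mathrm E[g'A_{T+1}Q^{-1}(Q_T-Q)Q^{-1}\xi]\to-(\mathrm Eg)'\kappa$, by (A.2).
3. $T\,\mathrm E[\xi'Q^{-1}B'A_{T+1}Q^{-1}\xi]\to\sigma^2\mathrm E\operatorname{tr}B$. This follows from (A.2), since $\tilde w_t\varepsilon_t$ is a martingale difference with variance $\sigma^2Q$.
4. $T\,\mathrm E[\nu\,r'A_{T+1}Q^{-1}\xi]\to0$. This follows from (A.2), since $\mathrm E\varepsilon_t^3=0$ makes $\tilde w_t\varepsilon_t$ uncorrelated with every $\varepsilon_s^2$.

The first two limits cancel, and (a) follows.

The argument is uniform over corrections with bounded degree and bounded coefficients. Also, $\hat y(g)-\theta'w_{T+1}=O_*(T^{-1/2})$. Adding an $O_*(T^{-2})$ function of the data to the forecast therefore changes the gain by $O(T^{-1/2})$. We use both facts below.

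(b) Scores have mean zero, so $\mathrm Eb=0$ at every parameter value. Differentiating this identity gives
$$\mathrm E\operatorname{div}b_\beta=-\mathrm E\,b_\beta's_\beta=-\mathrm E\,b_\beta'\Gamma b_\beta,\qquad \frac{\mathrm E\,\partial_\mu b_\alpha}{a(1)}=-\frac{\mathrm E\,b_\alpha s_\mu}{a(1)}=-\frac{\mathrm Eb_\alpha^2}{\sigma^2}.$$
Hence $\mathrm E\operatorname{Div}b=-V$. Moreover, $\mathrm E|b+v|^2=V+|v|^2$. Now apply (a). ∎

### B.2 Proof of Proposition 2

The best forecast under $\pi$ is the posterior mean. By independence it depends only on the unit's own data $\mathcal D$. The supremum is therefore
$$T^2\,\mathrm E_\pi\mathrm E\big[\big(w_{T+1}'(\theta^\pi-\hat\theta)\big)^2\big],$$
where $\theta^\pi$ is the posterior mean of $\theta$ given $\mathcal D$. This does not depend on $N$.

Let $\Sigma_T=T^{-1}\sum_tw_tw_t'$ and $\Sigma=\mathrm E\Sigma_T$, and let $q_\theta$ be the density of $x_1$. The posterior density is proportional to
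$$\varphi^2\,q_\theta(x_1)\exp\{-\tfrac T2(\theta-\hat\theta)'\Sigma_T(\theta-\hat\theta)\}.$$
Its gradient in $\theta$ integrates to zero. Hence $T\Sigma_T(\theta^\pi-\hat\theta)$ is the posterior mean of $S=\nabla_\theta\log(\varphi^2q_\theta(x_1))$. By Jensen's inequality, the supremum is at most
$$\mathrm E_\pi\mathrm E\big[(w_{T+1}'\Sigma_T^{-1}S)^2\big].$$
The vector $\varphi S$ is a polynomial in $x_1$ whose coefficients are bounded on the support of $\pi$. By Lemmas 1 and 2, the bound converges to $\mathrm E_\pi\mathrm E[S'\Sigma^{-1}S]$.

Centring the regressors replaces $\Sigma$ by $Q$ and $\nabla_\theta$ by $(a(1)^{-1}\partial_\mu,\nabla)$. The score of $q_\theta$ has mean zero, so the cross term vanishes. The limit is thus $I(\pi)+\mathrm E_\pi V=J(\pi)$.

For the reverse inequality, let $v$ be a correction that is polynomial in $(\mu,\beta)$ alone. By (6) and integration by parts, the expected gain of $\hat y(b+v)$ tends to
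$$\mathrm E_\pi V+\mathrm E_\pi\Big[\frac{4v_\alpha\partial_\mu\varphi}{a(1)\varphi}+\frac{4v_\beta'\nabla\varphi}{\varphi}-|v|^2\Big]=J(\pi)-\mathrm E_\pi|v-v^\pi|^2,$$
where $v^\pi=\big(2d\,\partial_\mu\varphi/(a(1)\varphi),\ 2P\nabla\varphi/\varphi\big)$ belongs to $L^2(\pi)$. Polynomials are dense in $L^2(\pi)$ because the support is compact. The last term can therefore be made arbitrarily small. ∎

### B.3 Proof of Proposition 3

By Lemma 3,
$$-2\operatorname{Div}v^*=p(p+1)+(c_++c_-)(p+e_p)-d\big[(X_+-p)+2c_+X_+-2c_-e_p\big],$$
$$|v^*|^2=\tfrac14X_D+c_+^2X_++c_-^2X_-+c_+(X_+-p)+c_-(X_--p)-2c_+c_-e_p.$$
Combine these with (7). The terms in $X_D$ cancel, leaving
$$\begin{aligned}V-2\operatorname{Div}v^*-|v^*|^2={}&\big[\tfrac14-(1+2d)c_+-c_+^2\big]X_++\big[\tfrac14-c_--c_-^2\big]X_-\\&+\tfrac32p^2+(2c_++2c_-+d)\,p+\big[c_++(1+2d)c_-+2c_+c_-\big]e_p .\end{aligned}$$
The constants $c_+$ and $c_-$ are the positive roots of the first two brackets. The last bracket equals $2(c_++\frac12+d)(c_-+\frac12)-\frac12-d$, which is $\frac12$ for $d=0$ and $\sqrt5-\frac32$ for $d=1$. Therefore
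$$V-2\operatorname{Div}v^*-|v^*|^2=\lambda_p\qquad\text{for all }\beta\in\mathcal B.\tag{B.2}$$
Part (b) now follows from (6).

For part (a), apply Lemma 4 with $(c,c',c'')=(\frac12,c_+,c_-)$. Then $v=v^*$ and $W$ is proportional to (10). By (B.2), $J(\pi_n)\to\lambda_p$. Choose $n$ with $J(\pi_n)\le\lambda_p+\delta$ and apply Proposition 2. ∎

### B.4 Proof of Proposition 4

(a) By Propositions 1 and 2, for smooth $\pi$,
$$\sup_N\sup_f\mathrm E_\pi H_{NT}(f)\to I(\pi).\tag{B.3}$$
Apply Lemma 4 with $0<c\le1$ and $c'=c''=0$. By Lemma 3,
$$-2\operatorname{Div}v-|v|^2=2cp(p+1)-2dc(X_+-p)-c^2X_D\le2cp(p+2).$$
Hence $I(\pi_n)\le\delta$ if $c$ is small and $n$ is then taken large.

(b) Choose a compact $C_1\subset\mathcal B$ with $C\subset C_1^N$. Given $\delta$, take $\pi_n$ as in (a), with $n$ also large enough that $\chi_n=1$ on $C_1$. Since $D\le D^c\le1$, the density of $\beta$ under $\pi_n$ is bounded below on $C_1$ by
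$$\underline m=\frac{\min_{C_1}D\,a(1)^d}{\int_{\mathcal B}a(1)^d}>0.$$
This number does not depend on $\delta$.

By hypothesis, the negative part of $H_{NT}(f_T)$ tends to zero uniformly on the support of the product distribution. Together with (B.3), this gives $\limsup_T\mathrm E_{\pi_n}|H_{NT}(f_T)|\le\delta$. Hence
$$\limsup_T\int_C|H_{NT}(f_T)|\le\delta\,\underline m^{-N},$$
and $\delta$ is arbitrary. ∎

### B.5 Proof of Proposition 5

Let $v_\alpha=d(\bar\alpha+\mu\tau'\bar\beta-\mu)$ and $v_\beta=\bar\beta-\beta$. Then
$$\operatorname{Div}v=-p+d\,\frac{\tau'\beta-1}{a(1)}=-K,\qquad\mathrm E_\pi|v|^2=\Delta.$$
If $d=1$, the sample mean of $x_t$ is $\hat\mu\tau+O_*(T^{-1})$. For either value of $d$ and any fixed $c$, it follows that
$$\hat y_{T+1}+(c/T)(\tilde y_{T+1}-\hat y_{T+1})=\hat y(cv)+O_*(T^{-2}).$$

(a) Put $c=T(1-\omega)$. For each $T$, the expected gain of the combination is a quadratic in $c$. By Proposition 1(a) it converges to $2Kc-\Delta c^2$ for each $c$. Its coefficients therefore converge, and its maximum tends to $K^2/\Delta$.

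For the last claim, let $\mu=0$ and $\beta=(0,\dots,0,\pm r)'$, each sign having probability one half. Then $\Gamma=(1-r^2)^{-1}I_p$ and $\bar\theta=0$. Hence $\Delta=r^2/(1-r^2)$, which diverges as $r\to1$.

(b) Apply (6) to the correction $(K/\Delta)v$.

(c) Here (7) gives $V=2\beta^2/(1-\beta^2)$. Also,
$$\Delta=\min_{\bar\beta}\mathrm E_\pi\frac{(\beta-\bar\beta)^2}{1-\beta^2}\le\tfrac12\mathrm E_\pi V,$$
with equality if $\pi$ is symmetric about zero. This proves the first claim.

For the second, apply Lemma 4 with $F=(1-\beta^2)^c$ and $c=1/(2\Delta_0)$. Under the density proportional to $F$, $\beta^2$ is Beta$(\frac12,c+1)$, so $\beta^2/(1-\beta^2)$ has mean $1/(2c)$. The $\pi_n$ are symmetric, and monotone convergence gives $\Delta(\pi_n)\to\Delta_0$. The field in Lemma 4 is $-2c\beta$, so
$$J(\pi_n)=4c+(2-4c^2)\Delta(\pi_n)+o(1)\to1/\Delta_0+2\Delta_0.\qquad∎$$

### B.6 Proof of Proposition 6

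Let $S_T=\sum_{t=1}^Ty_{t-1}^2$. The residual sum of squares is $(1-\hat\beta^2)S_T+y_T^2-y_0^2$. By Lemma 1,
$$T\hat\sigma^2/S_T=1-\hat\beta^2+O_*(T^{-1}),\qquad m_T\to m,\qquad\Omega_T\to\Omega.$$
Hence $\hat\beta_{EB}\,y_T=\hat y(v_T)+O_*(T^{-2})$, where $v_T$ has slope component $-(1-\beta^2)(\beta-m_T)/\Omega_T$. By Proposition 1(a) and the two facts noted in its proof, the gain at $\beta$ tends, uniformly on the support of $\pi$, to
$$\frac{2(1-\beta^2)-4\beta(\beta-m)}{\Omega}-\frac{(1-\beta^2)(\beta-m)^2}{\Omega^2}.$$
Averaging over $\pi$ gives (11).

If $\beta=0.5$ with probability $q$ and $\beta=0.95$ otherwise, then (11) equals
$$\frac{1.9575\,q-0.555}{0.2025\,q(1-q)}-4,$$
which tends to $-\infty$ as $q\to0$. ∎
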